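# Minimax Regret over the Permutahedron up to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online problem in which a player orders $n$ jobs in each of $T$ trials and pays the sum of their waiting times. Its minimax regret was known to have order $n^2\sqrt T$. We prove that it equals
$$\Big(\frac{n^2}{4\sqrt\pi}-\frac{\sqrt{2\ln n}}{12}+o(1)\Big)\sqrt T$$
as $n\to\infty$, uniformly for $T\ge n^5$, and we give an efficient algorithm attaining this value. For arbitrary $n$ and $T$, we determine the minimax regret to within $O(\sqrt T\ln^{3/2}n)$.

## 1. Introduction

Rankings and schedules are permutations, and they often have to be chosen before their costs are known. We write a permutation of $[n]=\{1,\dots,n\}$ as a vector $\boldsymbol\sigma=(\sigma(1),\dots,\sigma(n))$, and denote the set of these vectors by $S_n$.

Yasutake, Hatano, Kijima, Takimoto and Takeda [14] studied the following game. In trial $t=1,\dots,T$:

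1. The player picks $\boldsymbol\sigma_t\in S_n$, possibly at random.
2. The adversary, who has seen the earlier trials, reveals $\boldsymbol\ell_t\in[0,1]^n$.
3. The player pays $\boldsymbol\sigma_t\cdot\boldsymbol\ell_t$.

The regret is $\sum_t\boldsymbol\sigma_t\cdot\boldsymbol\ell_t-\min_{\boldsymbol\sigma\in S_n}\sum_t\boldsymbol\sigma\cdot\boldsymbol\ell_t$. Let $V(n,T)$ be the minimax expected regret when $T$ is known. If job $i$ has priority $\sigma(i)$ and processing time $\ell_i$, then $\boldsymbol\sigma\cdot\boldsymbol\ell$ is the total waiting time on one machine.

In this paper, we find the first two terms of $V(n,T)$ with their exact constants. For $n\ge3$ and $T\ge n^5$,
$$V(n,T)=\left(\frac{n^2}{4\sqrt\pi}-\frac{\sqrt{2\ln n}}{12}+O\Big(\frac{(\ln\ln n)^2}{\sqrt{\ln n}}\Big)\right)\sqrt T. \tag{1}$$
Thus the coefficient of $\sqrt T$ is determined up to an additive error that tends to zero. Our algorithm attains (1) in $O(n^2\log(nT))$ time per trial and $O(n)$ space.

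We also treat every horizon. Put $G_T=T\binom{2T}{T}4^{-T}\le\sqrt{T/\pi}$. A second algorithm, which sorts once per trial, has expected regret at most $n^2G_T/4$. This is within $O(\sqrt T\ln^{3/2}n)$ of $V(n,T)$ for all $n\ge2$ and $T\ge1$, and equals $V(n,T)$ when $2^T$ divides $n$.

The main theorem of [14] gives regret $O(n^2\sqrt{T\ln n})$. Suehiro et al. [12] and Ailon [1] improved this to $O(n^2\sqrt T)$, which remains the bound quoted in recent work [3]. Ailon's explicit bound is $\frac12n^2\sqrt{T\ln2}\approx0.416\,n^2\sqrt T$, and he showed that its order is optimal. The standard analysis of online gradient descent [15], with predictions and losses centered, gives $n\sqrt{(n^2-1)T/48}\approx0.1443\,n^2\sqrt T$. By (1), the optimal constant is $1/(4\sqrt\pi)\approx0.1410$.

For lower bounds, independent fair losses give $n(n-1)G_T/4$. This matches our leading term but leaves a gap of order $n\sqrt T$, and most of our work goes into closing that gap. The lower bound $\Omega(n^2\sqrt{T\ln n})$ stated in the report version of [14] is incorrect: the loss vectors in its reduction have equal coordinates, so they cause no regret.

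## 2. Preliminaries

The letter $C$ denotes positive absolute constants whose values may change. The permutahedron $P_n$ is the convex hull of $S_n$. It consists of the points satisfying $\sum_{i\in S}p_i\le\sum_{j=1}^{|S|}(n+1-j)$ for all $S\subseteq[n]$, with equality for $S=[n]$.

**Theorem 1** ([14, Section 3.3]). *Given $\boldsymbol p\in P_n$, a random permutation with mean $\boldsymbol p$ can be generated in $O(n^2)$ time and $O(n)$ space.*

Let $\bar{\boldsymbol\sigma}=\frac{n+1}2\mathbf 1$ and $\boldsymbol L_t=\sum_{s\le t}\boldsymbol\ell_s$. Write $x_{(1)}\le\dots\le x_{(n)}$ for the sorted coordinates of $\boldsymbol x$, and define
$$\Gamma(\boldsymbol x)=\max_{\boldsymbol\sigma\in S_n}(\bar{\boldsymbol\sigma}-\boldsymbol\sigma)\cdot\boldsymbol x=\sum_j\Big(j-\frac{n+1}2\Big)x_{(j)}=\frac12\sum_{i<j}|x_i-x_j|.$$
The regret then equals
$$\sum_t(\boldsymbol\sigma_t-\bar{\boldsymbol\sigma})\cdot\boldsymbol\ell_t+\Gamma(\boldsymbol L_T). \tag{2}$$

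Let $\lambda$ be the least even integer that is at least $\ln n$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $0<y<n$, put $z(y)=\Phi^{-1}(y/n)$ and $y^*=\min(y,n-y)$. The Mills inequalities $x\phi(x)/(1+x^2)\le\Phi(-x)\le\phi(x)\min(2,1/x)$, valid for $x>0$, give
$$\frac2n\le z'(y)\le\frac{\min(2,1/|z(y)|)}{y^*},\qquad |(\ln z')'(y)|\le\frac1{y^*}, \tag{3}$$
and, for each fixed $c$,
$$0\le z(y)+\sqrt{2\ln n}\le O(\ln\lambda/\sqrt\lambda)\qquad(1\le y\le\lambda^c,\ n\to\infty). \tag{4}$$
Our bounds involve the constant
$$c_n=\frac n2\sum_{k=1}^{n-1}\phi(z(k)).$$

**Lemma 1.** *With $\{y\}$ denoting the fractional part,*
$$c_n=\frac{n^2}{4\sqrt\pi}-\frac14\int_0^n\{y\}(1-\{y\})z'(y)\,dy=\frac{n^2}{4\sqrt\pi}-\frac{\sqrt{2\ln n}}{12}+O\Big(\frac{\ln\lambda}{\sqrt\lambda}\Big).$$

*Proof.* The function $f(y)=\phi(z(y))$ vanishes at $0$ and $n$, has integral $n/(2\sqrt\pi)$, and satisfies $f''=-z'/n$. The first equality is the trapezoid formula $\sum_kf(k)=\int f+\frac12\int\{y\}(1-\{y\})f''$.

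By (3), the intervals $(0,1)$ and $(n-1,n)$ contribute $O(1/|z(1)|)$ to the integral in the statement. On $[1,n-1]$, replace $\{y\}(1-\{y\})$ by its mean $1/6$. The error is at most the total variation of $z'$ there, which is at most $2z'(1)\le2/|z(1)|$. So the integral is $|z(1)|/3+O(1/|z(1)|)$, and (4) applies. □

Let $W_t$ denote a simple random walk started at $0$. We use Hoeffding's bound $\Pr(W_t\ge y)\le e^{-y^2/(2t)}$ for $y\ge0$, and the local bound
$$\Pr(W_t=y)\le C(t+1)^{-1/2}e^{-y^2/(C(t+1))}. \tag{5}$$
For (5), note that one half of the walk must move by at least $|y|/2$, and the other half must then take a prescribed value. We also use the nonuniform Berry–Esseen inequality [10, Chapter V]:
$$|\Pr(W_t\le x)-\Phi(x/\sqrt t)|\le Ct^{-1/2}(1+|x|/\sqrt t)^{-3}. \tag{6}$$

## 3. Algorithm

### 3.1 Main Structure

Our main algorithm, QuantileLearn, appears in Fig. 1. It treats each final cumulative loss as a Gaussian variable and predicts ranks from the quantiles of the mixture of these variables.

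> **Fig. 1: QuantileLearn, trial $t$**
>
> 1. Let $v=(T-t+2)/4$.
> 2. For each $k\in[n-1]$, find $\theta_k$ such that the numbers $a^k_i=\Phi((L_{t-1,i}-\theta_k)/\sqrt v)$, $i\in[n]$, sum to $k$.
> 3. Let $\boldsymbol p_t=n\mathbf 1-\sum_k\boldsymbol a^k$.
> 4. Predict a random permutation with mean $\boldsymbol p_t$.

The analysis combines a Gaussian-smoothed potential, as used for expert advice in [6], with the formula $\min_\theta\{k\theta+\sum_i(x_i-\theta)_+\}$ for the sum of the $k$ largest coordinates [9]. Let $h_v(y)=E(y+\sqrt vN)_+$, where $N$ is standard normal, and set
$$\Theta_v(\boldsymbol x)=\sum_{k=1}^{n-1}\min_\theta\Big\{k\theta+\sum_ih_v(x_i-\theta)\Big\}-\frac{n-1}2\sum_ix_i.$$
Since $h_v(y)\ge y_+$, we have $\Theta_v\ge\Gamma$. Adding a multiple of $\mathbf 1$ to $\boldsymbol x$ does not change $\Theta_v$. At $\boldsymbol x=\mathbf 0$ the minimizers are $-\sqrt v\,z(k)$, which gives $\Theta_v(\mathbf 0)=2c_n\sqrt v$.

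**Lemma 2.** *In trial $t$, with $v$ as in Fig. 1,*
$$(\boldsymbol p_t-\bar{\boldsymbol\sigma})\cdot\boldsymbol\ell_t+\Theta_{v-1/4}(\boldsymbol L_t)\le\Theta_v(\boldsymbol L_{t-1})+Cn^2/v.$$

*Proof.* We have $h_v'(y)=\Phi(y/\sqrt v)$, so the $\theta_k$ are the minimizers in $\Theta_v(\boldsymbol L_{t-1})$. Moreover $\partial_vh_v=\frac12h_v''\ge0$, $|h_v'''|\le C/v$ and $|\partial_v^2h_v|\le Cv^{-3/2}$. For $v\ge1/2$ and $|d|\le1/2$, Taylor's formula gives
$$h_{v-1/4}(y+d)\le h_v(y)+dh_v'(y)+\Big(\frac{d^2}2-\frac18\Big)h_v''(y)+\frac Cv\le h_v(y)+dh_v'(y)+\frac Cv.$$
Put $\boldsymbol d=\boldsymbol\ell_t-\frac12\mathbf 1$, and bound $\Theta_{v-1/4}(\boldsymbol L_t)=\Theta_{v-1/4}(\boldsymbol L_{t-1}+\boldsymbol d)$ by substituting the same $\theta_k$. The terms linear in $\boldsymbol d$ sum to
$$\Big(\sum_k\boldsymbol a^k-\frac{n-1}2\mathbf 1\Big)\cdot\boldsymbol d=(\bar{\boldsymbol\sigma}-\boldsymbol p_t)\cdot\boldsymbol\ell_t.\qquad\square$$

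### 3.2 Thresholds

We count an evaluation of $\Phi$ as one operation.

**Lemma 3.** *The point $\boldsymbol p_t$ lies in $P_n$. At a cost of at most $n^2$ in expected regret, each trial can be carried out in $O(n^2\log(nT))$ time and $O(n)$ space.*

*Proof.* The vector $\mathbf 1-\boldsymbol a^k$ lies in $[0,1]^n$ and has sum $n-k$. Hence
$$\sum_{i\in S}p_{t,i}\le\sum_{k=1}^n\min(|S|,k)=\sum_{j=1}^{|S|}(n+1-j),$$
with equality for $S=[n]$.

Since $|\theta_k|\le T+\sqrt{2T\ln n}$, bisection encloses $\theta_k$ in an interval of length $1/T$ in $O(n\log(nT))$ time. The two endpoints give two vectors. Replace $\boldsymbol a^k$ by their convex combination whose sum is exactly $k$. The preceding argument still applies, and each $a_i^k$ changes by at most $1/T$. So the expected loss changes by at most $n^2/T$ per trial. Accumulate the vectors one at a time and apply Theorem 1. □

### 3.3 Sorting

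The algorithm in Fig. 2 avoids the Taylor error of Lemma 2. It is a form of random playout [2, 11]. Its analysis compares pairs, as in [1], and uses the concavity of the mean absolute difference that underlies the energy distance [13].

> **Fig. 2: BinomialSort, trial $t$**
>
> 1. Independently draw $U$ uniformly from $[0,1)$ and $B_1,\dots,B_n$ from $\mathrm{Bin}(T-t,\frac12)$.
> 2. Assign the values $\sigma_t(i)=1,\dots,n$ in decreasing order of the keys $\lfloor L_{t-1,i}+U\rfloor+B_i$. A fair coin decides whether ties are broken by increasing or decreasing index.

With independent $B,B'\sim\mathrm{Bin}(s,\frac12)$, define
$$\Psi_s(\boldsymbol x)=\frac14\sum_{i,j\in[n]}E|x_i+B-x_j-B'|,$$
including the terms $i=j$. Then $\Psi_0=\Gamma$. Also $\Psi_T(\mathbf 0)=n^2G_T/4$, because $E|\mathrm{Bin}(2T,\frac12)-T|=G_T$.

**Lemma 4.** *Let $s=T-t$ and $\boldsymbol L=\boldsymbol L_{t-1}$. Given the past, BinomialSort satisfies, for every $\boldsymbol\ell\in[0,1]^n$,*
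$$(E\boldsymbol\sigma_t-\bar{\boldsymbol\sigma})\cdot\boldsymbol\ell+\Psi_s(\boldsymbol L+\boldsymbol\ell)\le\Psi_{s+1}(\boldsymbol L).$$

*Proof.* By convexity we may take $\boldsymbol\ell\in\{0,1\}^n$. Let $F_s$ be the distribution function of $\mathrm{Bin}(s,\frac12)$. Then $f(y)=F_s(y)-F_s(y-1)$ is the density of $B$ plus an independent uniform variable on $[0,1]$. Put
$$Q(x)=\sum_iF_{s+1}(x-L_i),\qquad e(x)=\sum_i(\ell_i-\tfrac12)f(x-L_i),$$
so that $\sum_iF_s(x-L_i-\ell_i)=Q(x)-e(x)$. Independent variables with distribution functions $F,\tilde F$ have expected distance $\int[F(1-\tilde F)+\tilde F(1-F)]$. Therefore
$$\Psi_s(\boldsymbol L+\boldsymbol\ell)=\frac12\int(Q-e)(n-Q+e)=\Psi_{s+1}(\boldsymbol L)+\sum_i(\ell_i-\tfrac12)r_i-\frac12\int e^2,$$
where, with an independent $U'$ uniform on $[-1,1]$,
$$r_i=\int f(x-L_i)\Big(Q(x)-\frac n2\Big)dx=\sum_{j\ne i}\Big[\Pr(U'\le L_i+B-L_j-B')-\frac12\Big].$$

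Condition on $B_i,B_j$, and let $d=L_i+B_i-L_j-B_j$. If $d\ge0$, key $i$ exceeds key $j$ with probability $\min(d,1)$, and otherwise they tie. The case $d<0$ is symmetric. Thus $\sigma_t(i)<\sigma_t(j)$ with probability $\Pr(U'\le d)$. It follows that $\boldsymbol r=\bar{\boldsymbol\sigma}-E\boldsymbol\sigma_t$. In particular $\sum_ir_i=0$, which proves the claim. □

### 3.4 Main Result

Summing Lemmas 2 and 4 over the trials and using (2), we obtain our upper bounds.

**Theorem 2.** *For all $n\ge2$ and $T\ge1$, against every adversary:*

1. *QuantileLearn has expected regret at most $c_n\sqrt T+Cn^2\ln(T+1)$.*
2. *BinomialSort has expected regret at most $n^2G_T/4$.*

## 4. Lower Bound

### 4.1 Reduction to Coupled Walks

A *walk system* is a process $\boldsymbol X(t)\in\mathbb Z^n$, started at $\mathbf 0$, whose coordinate increments are $\pm1$ and have mean zero given the past. We call its coordinates *particles*. Each particle is a simple random walk, but the particles may be dependent. Define
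$$H(x)=\#\{i:X_i(T)\le x\},\qquad u_t(x)=n\Phi(x/\sqrt t),\qquad u=u_T,\qquad a(x)=\lfloor u(x)\rfloor,$$
and the nonnegative *penalty* $\Pi=(H-a)(H-a-1)$.

**Lemma 5.** *Every walk system satisfies*
$$V(n,T)\ge\frac{n^2}4G_T-\frac14\int\operatorname{Var}H(x)\,dx=c_n\sqrt T-\frac14E\int\Pi(x)\,dx+O(n^2).$$

*Proof.* Use the losses $\boldsymbol\ell_t=\frac12(\mathbf 1+\boldsymbol X(t)-\boldsymbol X(t-1))$. By (2), every player has expected regret
$$\frac12E\Gamma(\boldsymbol X(T))=\frac14E\int H(n-H).$$
The first expression follows from $EH(x)=n\Pr(W_T\le x)$, which gives $\int EH\,(n-EH)=n^2G_T$.

For the second, note that $H(n-H)+\Pi=(n-2a-1)H+a(a+1)$ is affine in $H$, with slope at most $n$ in absolute value. By (6), replacing $EH$ by $u$ changes the integral of its mean by $O(n^2)$. Its value at $H=u$ is $u(n-u)-\{u\}(1-\{u\})$. This has integral $4c_n\sqrt T$, by Lemma 1 and $\int\Phi(1-\Phi)=1/\sqrt\pi$. □

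Let $q(y)=\sqrt T\,z(y)$ be the inverse of $u$, and call $[q(k-1),q(k)]$ the $k$-th *cell*. The penalty vanishes almost everywhere if each cell receives one particle. We approach this situation in two stages. Pairing brings the particles near their cells, and alignment removes almost all of the remaining penalty.

### 4.2 Pairing

We define a walk system $\boldsymbol Z$ in which neighbors move in opposite directions. Related uses of sorted, balanced steps are the comb adversary [5], array-RQMC [7] and the Propp machine [4]. As in [4], we write the discrepancy as a sum of one-step errors and exploit unimodality.

At each time, rank the particles by position, breaking ties by index. The $j$-th *gap* is $[Z_{(j)},Z_{(j+1)}]$, and its length $g_j$ is an even integer. Let $R=Z_{(n)}-Z_{(1)}$. For even $n$, put $\beta_j=0$ for all $j\in[n]$. For odd $n$, put $\beta_j=(Z_{(j)}-Z_{(1)})/R$, or $\beta_j=1$ if $R=0$. Set $\beta_0=\eta_0=0$, and generate a step as follows.

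- For odd $j$, draw independent $\eta_j\in\{-1,1\}$ with mean $\beta_j$.
- For even $j$, let $\eta_j=0$, with one exception. If $0<j<n$ and $\eta_{j-1}=\eta_{j+1}=1$, an independent coin sets $\eta_j=2$ with probability $2\beta_j/((1+\beta_{j-1})(1+\beta_{j+1}))\le1$.
- Draw an independent fair sign $\zeta$. The particle of rank $j$ moves by $\zeta(\eta_j-\eta_{j-1})\in\{-1,1\}$.

For even $n$, this just gives opposite steps to ranks $2k-1$ and $2k$, independently over $k$. For odd $n$, the biases spread the one unmatched step over the whole range. In both cases $E\eta_j=\beta_j$ and $\eta_n=\beta_n$, and $\eta_j,\eta_{j'}$ are independent when $|j-j'|>2$.

**Lemma 6.** *Fix the positions, and let $\xi_i$ be the next step of particle $i$. Let $f\ge0$ vanish at infinity and have total variation $\mathrm{TV}(f)$. Let $\omega_j$ be its variation on gap $j$, and $\bar f$ its average on $[Z_{(1)},Z_{(n)}]$ (its value there if $R=0$). Then $D=\sum_i\xi_if(Z_i)$ satisfies*
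$$|D|\le3\,\mathrm{TV}(f),\qquad ED^2\le C\sum_if(Z_i)^2,\qquad ED^2\le C\Big(\bar f^2+\sum_j\omega_j^2\Big).$$

*Proof.* Summation by parts gives
$$\zeta D=\sum_j(\beta_j-\beta_{j-1})f(Z_{(j)})+\sum_{j<n}(\eta_j-\beta_j)\big(f(Z_{(j)})-f(Z_{(j+1)})\big).$$
The first sum is either zero or a weighted average of the $f(Z_{(j)})$ within $\max_j\omega_j$ of $\bar f$. In the second sum, $|\eta_j-\beta_j|\le2$. By the stated independence, that sum has second moment at most $C\sum_j(f(Z_{(j)})-f(Z_{(j+1)}))^2$. All three bounds follow. □

Let $H_t(x)=\#\{i:Z_i(t)\le x\}$, and let $\mathcal F_t$ be the history of $\boldsymbol Z$. For $t<s$, define the martingale differences
$$\Delta_t^s(x)=E[H_s(x)\mid\mathcal F_{t+1}]-E[H_s(x)\mid\mathcal F_t].$$
Given $\mathcal F_t$, each particle continues as a simple random walk. Hence, with $\xi_i=Z_i(t+1)-Z_i(t)$,
$$\Delta_t^s(x)=-\sum_i\xi_i\,\kappa_{s-t}(x-Z_i(t)),\qquad \kappa_r(y)=\tfrac12\Pr(y-1<W_{r-1}\le y+1). \tag{7}$$

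The function $\kappa_r$ is a probability density, unimodal about $0$. It is a step function with jumps two apart, and its jump at $y$ has size $|y|\Pr(W_r=y)/r$. By (5), there is an envelope $\gamma_r(y)=Cr^{-1/2}e^{-y^2/(Cr)}$ such that, for $r/2\le r'\le r$ and every interval $I$ of even integer length,
$$\kappa_{r'}\le\gamma_r,\qquad \text{the variation of }\kappa_{r'}\text{ on }I\text{ is at most }r^{-1/2}\int_I\gamma_r. \tag{8}$$

**Lemma 7.** *Let $s(x)$ be a measurable integer-valued function with $r/2\le s(x)-t\le r$. Then $\int E[\Delta_t^{s(x)}(x)^2\mid\mathcal F_t]\,dx$ is at most $Cnr^{-1/2}$, and also at most*
$$C\min(r^{-1/2},R^{-1})+C\sum_j\min(g_jr^{-1},\,g_j^2r^{-3/2}).$$

*Proof.* Apply Lemma 6 to $f(y)=\kappa_{s(x)-t}(x-y)$. The first bound follows from $\int\gamma_r^2\le Cr^{-1/2}$. For the second, (8) gives
$$\bar f\le C\min(r^{-1/2},R^{-1}),\quad \int\bar f\,dx\le C,\quad \omega_j\le C\min(r^{-1/2},g_j/r),\quad \int\omega_j\,dx\le Cg_jr^{-1/2}.$$
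Multiply each pointwise bound by the corresponding integral bound. □

**Theorem 3.** *For all $n\ge2$ and $T\ge1$,*
$$\frac{n^2}4G_T-C\sqrt T\ln^{3/2}n\le V(n,T)\le\frac{n^2}4G_T.$$
*The upper bound is an equality if $2^T$ divides $n$.*

*Proof.* The upper bound is in Theorem 2. For the lower bound, use Lemma 5 with $\boldsymbol X=\boldsymbol Z$. We have $\operatorname{Var}H_T(x)=\sum_{t<T}E\Delta_t^T(x)^2$. The usual bound on the maximum of sub-Gaussian variables gives $ER\le2\sqrt{2T\ln n}$ at every time up to $T$. So Lemma 7 yields
$$\int\operatorname{Var}H_T\le C\sum_{r\le T/n^2}\frac n{\sqrt r}+C\sum_{T/n^2<r\le T}\Big(\frac1{\sqrt r}+\frac{\sqrt{T\ln n}}r\Big)\le C\sqrt T\ln^{3/2}n.$$
If $2^T$ divides $n$, induction shows that the numbers of particles on the occupied sites at time $t$ are $n2^{-t}\binom tk$. These are even for $t<T$, so each site splits equally and $H_T$ is deterministic. □

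### 4.3 Rigidity

From now on, $n$ is sufficiently large, $T\ge n^5$, and $\varepsilon=(\ln\lambda)^2/\sqrt\lambda$.

**Lemma 8.** *For each $t\ge n^3$, with probability at least $1-n^{-20}$,*
$$\sup_x|H_t(x)-u_t(x)|\le C\lambda.$$

*Proof.* Let $r=\lceil t/n^3\rceil$ and $N(x)=E[H_{t+r}(x)\mid\mathcal F_t]$, continuing $\boldsymbol Z$ beyond $T$ if necessary. By (7) and Lemma 6, $N(x)-EN(x)$ is a sum of martingale differences bounded by $C/\sqrt{r'}$, for $r<r'\le t+r$. The squares of these bounds sum to at most $C\lambda$. Azuma's inequality gives $|N(x)-EN(x)|\le C\lambda$ except with probability $n^{-22}$. Also $EN(x)=u_t(x)+O(1)$ by (6).

Hoeffding's bound gives
$$N(x-\lambda\sqrt r)-1\le H_t(x)\le N(x+\lambda\sqrt r)+1,$$
and $u_t$ changes by at most $1$ over a distance $\lambda\sqrt r$. Apply these estimates at the $n-1$ points where $u_t$ is an integer. Monotonicity extends the bound to all $x$. □

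We call time $t$ *rigid* when this event holds. At a rigid time, $|u_t(Z_{(j)})-j|\le C\lambda$ for every $j$, and $R\ge\sqrt{t\lambda}$ by (4).

The next lemma shows that only steps close to the horizon contribute substantially to the variance.

**Lemma 9.** *Fix $c\ge1$ and put $r_0=T\lambda^{-c}$. For every measurable integer-valued $s(x)\in[T-r_0/2,T]$,*
$$\sum_{t\le T-r_0}\int E\Delta_t^{s(x)}(x)^2\,dx=O(\varepsilon\sqrt T),$$
*where the constant depends only on $c$.*

*Proof.* Apply Lemma 7 with $r=T-t$. By its first bound, times $t<T/n^2$ and non-rigid later times contribute $O(\sqrt T/n)$. At the remaining times we use its second bound. The terms $1/R$ sum to $O(\sqrt{T/\lambda})$.

Let $j_0=\lceil\lambda^{c+2}\rceil$. By rigidity and (3), the gaps with $j_0\le j\le n-j_0$ have length at most $C\lambda\sqrt T/j_0$ each, and at most $C\sqrt{T\lambda}$ in total. Their terms $g_j^2r^{-3/2}$ therefore sum, over all $r\ge r_0$, to at most
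$$\frac{C\lambda^{3/2}T}{j_0\sqrt{r_0}}\le C\sqrt{T/\lambda}.$$

For the other gaps, rigidity and (4) give $Z_{(j_0)}\le-\sqrt{2t\ln n}+O(\sqrt{T/\lambda}\ln\lambda)$. A union bound gives
$$E\big(-Z_{(1)}-\sqrt{2t\ln n}\big)_+\le\int_0^\infty ne^{-(\sqrt{2t\ln n}+y)^2/(2t)}dy\le C\sqrt{T/\lambda}.$$
The same estimates hold at the upper end. So the total length of these gaps, restricted to the rigid event, has expectation $O(\sqrt{T/\lambda}\ln\lambda)$. Since $\sum_{r_0\le r\le T}1/r=O(\ln\lambda)$, their terms $g_j/r$ contribute $O(\varepsilon\sqrt T)$. □

### 4.4 Alignment

Suppose all cells had the same width $w$. Two lattices of spacing $2w$, moving as mirror images about a cell boundary, would then keep one point in every cell at all times. We steer the particles onto such lattices locally, just before time $T$. The basic move is reflection coupling [8]: a particle moves opposite to its target until they meet, and follows it afterwards.

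Set
$$m=\lambda^3,\qquad K=\lambda^{15},\qquad M=\lambda^{46},\qquad J=\lambda^{100}.$$
These exponents are not optimized. A *segment* is a rank interval $(A,A+M]$ with $A\in\{J,J+M,\dots\}$ and $A+M\le n-J$. Its *region* is $[q(A),q(A+M))$, and its *core* is $[q(A+2K),q(A+M-2K))$. The regions are disjoint and have total length at most $C\sqrt{T\lambda}$.

For each segment, let $w$ be an even integer nearest to $q'(A)$. Let $o$ be an integer nearest to $q(A)$ among those with the parity of $T$. Define
$$y_k=o+(k-A)w\quad(k\in\mathbb R),\qquad\tau=\lambda^{26}w^2,\qquad t_*=T-\tau.$$
By (3), we have $\sqrt T/n\le w\le C\sqrt T/J$, so $\tau\le CT\lambda^{-174}$. Also $q'(k)=q'(A)(1+O(M/J))$ for $|k-A|\le2M$. Thus, for $k\in[A,A+M]$, we have $|q(k)-y_k|\le C(M+wM^2/J)$ and $|q(k)|\tau/T\le Cw\lambda^{-73}$. Consequently
$$|q(k)-y_k|\le w/\lambda,\qquad |u(y_k)-k|+|u_{t_*}(y_k)-k|\le1/\lambda, \tag{9}$$
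and all cells of the segment have width between $w/2$ and $2w$.

We now define $\boldsymbol X$. The process $\boldsymbol Z$ runs unchanged up to time $T$. Each particle follows $X_i=Z_i$ until a segment takes it, as described in Fig. 3. Every segment has its own simple random walk $W$, independent of all other randomness. Segments with equal starting times are processed in a fixed order.

> **Fig. 3: Alignment of one segment, from time $t_*$ to $T$**
>
> 1. Take the particles whose ranks in $\boldsymbol Z(t_*)$ lie in $(A+K,A+M-K]$. If one of them has already been taken, cancel this segment instead.
> 2. For each such rank $j$, create a *slot* at position $Y_j(t)=y_{2\lceil j/2\rceil-1}+(-1)^jW_{t-t_*}$. Assign the particle of rank $j$ to slot $j$. A particle always copies the steps of its current slot. Its *offset* is its position minus the position of that slot.
> 3. Divide the slots into consecutive *blocks* of size $m$. The initial offsets $e_j=Z_{(j)}(t_*)-Y_j(t_*)$ are even. In each block, let $\bar e$ be their mean, and choose even integers $e_j'$ with the same sum and $|e_j'-\bar e|\le2$.
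> 4. In each block, process all slots $j$ except the last, in increasing order. Wait until the particle in slot $j+1$ is at $Y_j(t)+e_j'$, and then exchange the particles assigned to slots $j$ and $j+1$.

An exchange takes no time and moves no particle. Each step of a particle is a fair sign selected on the basis of the past, so $\boldsymbol X$ is a walk system.

Exchange $j$ gives slot $j$ the offset $e_j'$ and preserves the sum of the offsets. So if a block finishes all its exchanges, each of its slots has offset $e_j'$. Exchange $j$ takes place when $W$ reaches the integer
$$\alpha_j=(-1)^j\big(Z_{(j+1)}(t_*)-Y_j(t_*)-e_j'\big)/2.$$
The offsets are functions of $\boldsymbol Z(t_*)$ and $W$, and we regard them as defined even if the segment is cancelled.

Suppose $t_*$ is rigid. By (9), all $e_j$, $e_j'$ and $\alpha_j$ are $O(\lambda w)$, and every offset is $O(m\lambda w)$ at all times. By the strong Markov property and symmetry, the time needed to visit the levels $\alpha_j$ in order has the law of the hitting time of a single level of size $O(m\lambda w)$. The reflection principle gives
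$$\Pr(\text{the block does not finish}\mid\boldsymbol Z(t_*))\le Cm\lambda w/\sqrt\tau=C\lambda^{-9}. \tag{10}$$

Let $\mathcal G$ be the event that $T$ and all times $t_*$ are rigid, and that for every segment
$$|W_\tau|\le\lambda^{14}w,\qquad\max_i|Z_i(T)-Z_i(t_*)|\le\lambda^{14}w.$$
Since $\lambda^{14}w=\lambda\sqrt\tau$, Lemma 8 and Hoeffding's bound give $\Pr(\mathcal G)\ge1-n^{-18}$.

**Lemma 10.** *On $\mathcal G$, no segment is cancelled. If particle $i$ is taken with rank $j$, then both $u(X_i(T))$ and $u(Z_i(T))$ equal $j+O(\lambda^{14})$. For $x$ in the core of a segment,*
$$H(x)=A+K+\#\{j:x_j\le x\},$$
*where $x_j$ is the final position of the particle in slot $j$ of that segment.*

*Proof.* A particle requested with rank $j$ has $Z_i(T)=y_j+O(\lambda^{14}w)$. By (9) and $\lambda^{14}=o(K)$, this point lies in the region of the requesting segment. So no particle is requested twice. The particle stays within its block, which gives $X_i(T)=y_j+O(\lambda^{14}w)$ as well.

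In particular, $|u(X_i(T))-u(Z_i(T))|=O(\lambda^{14})$ for all particles. A particle of rank at most $A+K$ in $\boldsymbol Z(t_*)$ therefore has $u(X_i(T))\le A+K+O(\lambda^{14})$, and ends to the left of the core. Similarly, particles of rank above $A+M-K$ end to its right. □

Next we control the mean offsets. For a block $(B,B+m]$, define
$$I=[y_B,y_{B+m}),\qquad\delta_I=\frac1{|I|}\int_I(H_{t_*}-EH_{t_*})\,dx.$$
The intervals $I$ of all blocks of all segments are disjoint and lie in the regions.

**Lemma 11.** *If $t_*$ is rigid, then $|\bar e|\le w(|\delta_I|+C/\lambda)$. Moreover,*
$$\sum_I|I|\,E\delta_I^2\le C\varepsilon\sqrt T.$$

*Proof.* Let $\nu$ be the affine function with $\nu(y_k)=k$, and let $\operatorname{cl}$ denote clipping to $[B,B+m]$. Since $B$ and $m$ are even, $\sum_jY_j(t_*)=\sum_jy_{j-1/2}$ over the block. Hence
$$m\bar e=\int\big(\operatorname{cl}\nu(x)-\operatorname{cl}H_{t_*}(x)\big)\,dx.$$
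Rigidity and (9) give $|H_{t_*}-\nu|\le C\lambda$ on $[y_A,y_{A+M}]$. Outside this interval the integrand vanishes by monotonicity. So the integrand differs from $(\nu-H_{t_*})\mathbf 1_I$ only within distance $C\lambda w$ of the ends of $I$, and there by at most $C\lambda$. By (6) and (9), $EH_{t_*}=\nu+O(1/\lambda)$ on $I$. Thus
$$m\bar e=-mw\delta_I+O(\lambda^2w+mw/\lambda),$$
which proves the first claim.

For the second, write
$$E\delta_I^2=\sum_{t<t_*}E\Big(\frac1{|I|}\int_I\Delta_t^{t_*}(x)\,dx\Big)^2.$$
Apply Jensen's inequality and Lemma 9 with $c=4$, taking $s(x)=t_*$ on each $I$ and $s(x)=T$ elsewhere. This shows that the times $t\le T-T\lambda^{-4}$ contribute $O(\varepsilon\sqrt T)$ to $\sum_I|I|E\delta_I^2$. Since $\sum_I|I|\le C\sqrt{T\lambda}$, it suffices to show that later times contribute $O(\lambda^{-2})$ to each $E\delta_I^2$.

Let $r=t_*-t\le T\lambda^{-4}$, and apply Lemma 6 to the probability density $f(y)=|I|^{-1}\int_I\kappa_r(x-y)\,dx$. By (8),
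$$\mathrm{TV}(f)\le C\min(|I|^{-1},r^{-1/2}),\qquad\|f'\|_\infty\le Cr^{-1/2}\min(|I|^{-1},r^{-1/2}).$$
Non-rigid times contribute at most $Cn^{-20}T/|I|^2\le Cn^{-18}$. At rigid times there are three kinds of terms.

*The average.* We have $\bar f^2\le R^{-2}\le1/T$. The sum over $r$ is at most $\lambda^{-4}$.

*Gaps farther than $\sqrt T/\lambda$ from $I$.* The function $f$ is monotone on each side of $I$. So these gaps satisfy $\sum_j\omega_j^2\le4\gamma_r(\sqrt T/\lambda)^2\le C\lambda^2/T$. The sum over $r$ is $O(\lambda^{-2})$.

*The remaining gaps.* Points of $I$ have size $O(\sqrt{T\lambda})$. Moving such a point by $2\sqrt T/\lambda$ and replacing $T$ by $t$ changes the logarithm of the Gaussian density by $O(1)$. Hence $u_t'\ge1/(Cw)$ within distance $2\sqrt T/\lambda$ of $I$. By rigidity, $u_t$ increases by at most $C\lambda$ across a gap. Since $\lambda w=o(\sqrt T/\lambda)$, each remaining gap has length at most $C\lambda w$. These gaps therefore satisfy $\sum_j\omega_j^2\le C\lambda w\|f'\|_\infty\mathrm{TV}(f)$. Their total contribution is at most
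$$C\lambda w\sum_{r\ge1}r^{-1/2}\min(|I|^{-2},r^{-1})\le C\lambda w/|I|=C\lambda^{-2}.\qquad\square$$

**Lemma 12.** *Let $\mathcal C$ be the union of the cores. Then $E\big[\mathbf 1_{\mathcal G}\int_{\mathcal C}\Pi\big]\le C\varepsilon\sqrt T$.*

*Proof.* Fix a segment. Put $d=\lfloor W_\tau/w\rfloor$ and $\rho=\operatorname{dist}(W_\tau,w\mathbb Z)$. The map $\pi(j)=j+(-1)^jd$ is injective. The point $Y_j(T)$ lies in $[y_{\pi(j)-1},y_{\pi(j)}]$, at distance at least $\rho$ from both ends.

Assume $\mathcal G$, so that $|d|<K$. For an integer $k\in[A+2K,A+M-2K]$, count the even and odd slots separately. As $A+K$ is even,
$$\#\{j:\pi(j)\le k\}=\Big\lfloor\frac{k-d-A-K}2\Big\rfloor+\Big\lceil\frac{k+d-A-K}2\Big\rceil=k-A-K. \tag{11}$$

Let $x$ lie in the core, and write $a=a(x)$. Suppose $H(x)=a+1+p$ with $p\ge1$. By Lemma 10 and (11), at least $p$ slots have $\pi(j)\ge a+2$ and $x_j\le x$. If instead $H(x)=a-p$ with $p\ge1$, then at least $p$ slots have $\pi(j)\le a$ and $x_j>x$. In either case, injectivity gives
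$$\Pi(x)=p(p+1)\le2\sum|\pi(j)-a-1|,$$
where the sum runs over those slots. In all other cases $\Pi(x)=0$.

Let $D_j$ be the distance from $x_j$ to cell $\pi(j)$. Slot $j$ occurs in the sum only when $x$ lies between $x_j$ and that cell, and then $|\pi(j)-a-1|\le1+2D_j/w$. Therefore
$$\int_{\rm core}\Pi\le C\sum_j(D_j+D_j^2/w).$$
If $f_j$ is the final offset in slot $j$, then (9) gives $D_j\le\tilde D_j:=(|f_j|+w/\lambda-\rho)_+$.

Now condition only on a rigid value of $\boldsymbol Z(t_*)$, so that $W$ is still a simple random walk. By (10), the event that the block of $j$ does not finish contributes at most $C\lambda^{-9}(m\lambda)^2w=Cw/\lambda$ to the mean of $\tilde D_j+\tilde D_j^2/w$.

If the block finishes, then $\tilde D_j\le b\,\mathbf 1\{\rho<b\}$ with $b=|\bar e|+2w/\lambda\ge1$. By (5) and $\sqrt\tau\ge w$, the variable $W_\tau$ falls in each residue class modulo $w$ with probability at most $C/w$. Hence $\Pr(\rho<b)\le\min(1,Cb/w)$, and this case contributes at most $Cb^2/w$.

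Summing over all slots and segments and using Lemma 11, we obtain
$$E\Big[\mathbf 1_{\mathcal G}\int_{\mathcal C}\Pi\Big]\le C\sum_I|I|\,(E\delta_I^2+1/\lambda)\le C\varepsilon\sqrt T.\qquad\square$$

### 4.5 Matching Bound

**Theorem 4.** *For sufficiently large $n$ and all $T\ge n^5$, we have $V(n,T)\ge(c_n-C\varepsilon)\sqrt T$.*

*Proof.* Since $n^2\le\varepsilon\sqrt T$, Lemma 5 reduces the claim to $E\int\Pi\le C\varepsilon\sqrt T$. Lemma 12 covers the cores on $\mathcal G$. Three contributions remain.

*The complement of $\mathcal G$.* We always have $\Pi\le n^2$. Also $\Pi(x)=0$ when $|x|>\sqrt{2T\lambda}+\max_i|X_i(T)|$. Since $E\max_iX_i(T)^2\le nT$, the Cauchy–Schwarz inequality bounds this contribution by $Cn^{-6}\sqrt T$.

*The regions outside their cores, on $\mathcal G$.* Lemma 10 and rigidity at time $T$ give $|H-u|\le2K$ there. These parts make up a fraction $O(K/M)$ of the regions. They contribute at most $C(K^3/M)\sqrt{T\lambda}=C\sqrt{T/\lambda}$.

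*The complement $\mathcal O$ of the regions, on $\mathcal G$.* Here $\min(u,n-u)\le2J$, and $H=H_T$ by Lemma 10. Since $u\in[a,a+1]$ and $|EH_T-u|\le1$,
$$E(H_T-a)(H_T-a-1)\le\operatorname{Var}H_T+2|EH_T-u|.$$
The last term has integral $O(n)$ by (6). By Lemma 9 with $c=201$, the steps with $r=T-t\ge T\lambda^{-201}$ contribute $O(\varepsilon\sqrt T)$ to $\int\operatorname{Var}H_T$. For the other steps, use Lemma 6 and $E\kappa_r(x-Z_i(t))=\kappa_T(x)$ to get
$$\int_{\mathcal O}E\Delta_t^T(x)^2\,dx\le Cr^{-1/2}\,n\int_{\mathcal O}\kappa_T\le CJr^{-1/2},$$
where the last inequality follows from (6). The sum over $r<T\lambda^{-201}$ is $O(\sqrt{T/\lambda})$. □

**Corollary 5.** *For $n\ge3$ and $T\ge n^5$, both $V(n,T)$ and the worst-case expected regret of QuantileLearn equal*
$$\left(\frac{n^2}{4\sqrt\pi}-\frac{\sqrt{2\ln n}}{12}+O\Big(\frac{(\ln\ln n)^2}{\sqrt{\ln n}}\Big)\right)\sqrt T.$$

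*Proof.* For large $n$, combine Lemma 1 with Theorems 2 and 4, noting that $n^2\ln(T+1)=O(\varepsilon\sqrt T)$. For bounded $n$, both quantities lie between $0$ and $C\sqrt T$, so it suffices to enlarge the constant. □

## 5. Conclusion

For $T\ge n^5$, we have determined the minimax regret over the permutahedron up to an additive $o(\sqrt T)$ as $n\to\infty$, and given a polynomial-time algorithm that attains it. At every horizon, one sort per trial suffices to come within $O(\sqrt T\ln^{3/2}n)$ of the minimax value.

Two questions remain open. One is how the second-order term behaves for shorter horizons, since the correction to $n^2G_T/4$ vanishes when $2^T$ divides $n$. The other is whether (1) can be attained in nearly linear time per trial.

## References

1. N. Ailon. Improved bounds for online learning over the permutahedron and other ranking polytopes. *AISTATS*, PMLR 33:29–37, 2014. See also arXiv:1308.6797.
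2. N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44(3):427–485, 1997.
3. Y. Chen, K. Hatano, and E. Takimoto. Online learning for minimizing maximum tardiness in single-machine scheduling. arXiv:2611.27067, 2026.
4. J. Cooper, B. Doerr, J. Spencer, and G. Tardos. Deterministic random walks on the integers. *European Journal of Combinatorics*, 28, 2007.
5. N. Gravin, Y. Peres, and B. Sivan. Towards optimal algorithms for prediction with expert advice. *SODA*, 2016.
6. V. A. Kobzar, R. V. Kohn, and Z. Wang. New potential-based bounds for prediction with expert advice. *COLT*, 2020.
7. P. L'Ecuyer, C. Lécot, and B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 56, 2008.
8. T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Annals of Probability*, 14, 1986.
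9. W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. *Information Processing Letters*, 85, 2003.
10. V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
11. A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. *NIPS*, 2012.
12. D. Suehiro, K. Hatano, S. Kijima, E. Takimoto, and K. Nagano. Online prediction under submodular constraints. *ALT*, 260–274, 2012.
13. G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143, 2013.
14. S. Yasutake, K. Hatano, S. Kijima, E. Takimoto, and M. Takeda. Online prediction over permutahedron. *IPSJ SIG Technical Report*, Vol. 2011-AL-134, No. 12, 2011. Conference version: Online linear optimization over permutations, *ISAAC*, 534–543, 2011.
15. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
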